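\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf
Adaptive Robust Feedback Linearization of Robotic Manipulators:\\
Counterexamples and a Short Proof of a Corrected Theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Tracking a trajectory with a manipulator whose model error has no known bound calls for a robust gain that is tuned online. Abdelwahab, Giacomuzzo, Dalla Libera and Carli raise this gain when the error lies outside a boundary layer of width $\epsilon$ and a Lyapunov function $V$ satisfies $\dot V\geq-\epsilon_1$. Their theorem asserts convergence to the layer, with a constant offset as the only alternative when $\epsilon_1=0$. We show that it is false as stated, and we give a short proof of a corrected version. We assume unknown bounds on the model mismatch and on the reference acceleration, a relative inertia error below one, and that without the robust term $V$ decreases outside a bounded set. Then, for $\epsilon_1>0$, the error is asymptotically at most $\epsilon$ times a constant computed from $V$. It converges to the layer itself if the test on $\dot V$ is dropped, or if the velocity block of $V$ is scalar and $\epsilon_1/\epsilon^2$ exceeds an explicit threshold. The condition on the block is necessary, and the threshold is sharp when all blocks are scalar.
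\end{abstract}

\section{Introduction}

Industrial manipulators are asked to follow prescribed motions accurately, although their dynamics are known only approximately. Feedback linearization copes with the mismatch through an additional robust term, whose gain must dominate the uncertainty \cite[Sec.~8.5.3]{siciliano}. This term is usually smoothed in a boundary layer \cite{corless,slotine}, and the tracking error is then estimated from the width of the layer \cite{slotine,bessa}.

When no bound on the uncertainty is available, as happens with learned models, the gain has to be adapted. Suspending the adaptation in a dead zone is a classical way to keep it bounded \cite{peterson}. In $\lambda$-tracking \cite{ilchmann}, \cite[Sec.~1.1.2]{berger} the gain grows whenever the output error is outside a given ball, and in \cite{karafyllis} it grows whenever a Lyapunov function is above a given level.

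This paper concerns the more economical rule of Abdelwahab, Giacomuzzo, Dalla Libera and Carli \cite{source}. There the gain grows only if the error is outside the layer and, in addition, a Lyapunov function $V$ is not decreasing fast enough. The convergence theorem of \cite{source} consists of its Proposition~5 and Corollary~6. Both are false as stated, so no proof of them at full strength exists. We are not aware of an earlier correction.

Our contribution is to exhibit counterexamples and to prove, in an elementary way, what remains true under the hypotheses of \cite{source}, namely bounded mismatch and a compactness condition (Assumptions~\ref{ass:1} and~\ref{ass:2}). In general the conclusion is weaker than the one claimed, since the layer must be widened by a known factor. The original conclusion is recovered under the tuning conditions of Corollary~\ref{cor:main}.

The proof has two steps. First, the total adaptation time is finite. This is the high-gain and dead-zone mechanism of \cite{peterson,ilchmann}. Second, we split $V$ into a position part and a part depending on the sliding variable, as is customary in sliding mode control, and we replace the latter by a constant near the layer. The resulting function is nonincreasing above a known level whenever the gain is frozen, both inside and outside the layer. Neither the Lipschitz hypothesis of \cite{source} nor the fixed-gain theory of \cite{siciliano} is needed.

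Section~\ref{sec:problem} introduces the controller and the claims under study. Section~\ref{sec:analysis} proves the corrected theorem. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} closes the paper.

\section{Problem Formulation}\label{sec:problem}

The manipulator has coordinates $q\in\mathbb{R}^N$ and obeys
\begin{equation}\label{eq:plant}
M(q)\ddot q+n(q,\dot q)=\tau,\qquad n=C(q,\dot q)\dot q+g(q),
\end{equation}
with $M(q)$ positive definite. The controller knows estimates $\widehat M,\widehat n$, and we put $\tilde n=\widehat n-n$ and $B=M^{-1}\widehat M$. Given a reference $q_d$ and positive definite gains $K_P,K_D$, let $e=q_d-q$, $K=[K_P\;\,K_D]$ and
$$
\xi=\begin{bmatrix}e\\ \dot e\end{bmatrix},\quad
\tilde H=\begin{bmatrix}0&I\\-K_P&-K_D\end{bmatrix},\quad
D=\begin{bmatrix}0\\ I\end{bmatrix}.
$$
Fix a symmetric positive definite matrix $Q$ such that $P=-(\tilde H^TQ+Q\tilde H)$ is positive definite, and set
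$$
V=\xi^TQ\xi,\qquad z=D^TQ\xi .
$$
We denote the $N\times N$ blocks of $Q$ by $Q_{11},Q_{12},Q_{12}^T,Q_{22}$, and call a matrix \emph{scalar} if it is a multiple of $I$. Norms are Euclidean.

For $\epsilon>0$, $k_\rho>0$ and $\rho(0)\geq0$, the controller of \cite{source} is
\begin{gather}
\tau=\widehat M(\ddot q_d+K\xi+w)+\widehat n,\quad
w=\frac{\rho\,z}{\max\{\|z\|,\epsilon\}},\label{eq:control}\\
\dot\rho=\begin{cases}
k_\rho&\text{if }\dot V\geq-\epsilon_1\text{ and }\|z\|\geq\epsilon,\\
0&\text{otherwise.}
\end{cases}\label{eq:update}
\end{gather}
The basic law of \cite{source} has $\epsilon_1=0$, and its modified law has $0<\epsilon_1<\infty$. We also allow $\epsilon_1=\infty$, which removes the test on $\dot V$. Substituting \eqref{eq:control} in \eqref{eq:plant} gives
\begin{gather}
\dot\xi=\tilde H\xi+D(\eta-Bw),\label{eq:loop}\\
\eta=(I-B)(\ddot q_d+K\xi)-M^{-1}\tilde n,\nonumber
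\end{gather}
and therefore
\begin{equation}\label{eq:Vdot}
\dot V=F(t,\xi)-2z^TBw,\qquad F=-\xi^TP\xi+2z^T\eta .
\end{equation}

Our statements concern any locally absolutely continuous solution $(\xi,\rho)$ on $[0,\infty)$. Along it, define
$$
\mathcal A=\{t:\ \|z\|>\epsilon,\ \dot V>-\epsilon_1\}.
$$
We use only three properties of \eqref{eq:update}, each holding almost everywhere (a.e.): $0\leq\dot\rho\leq k_\rho$; $\dot\rho=0$ where $\|z\|<\epsilon$; and $\dot\rho=k_\rho$ on $\mathcal A$. For continuous data, Filippov solutions are therefore covered as well.

The boundary layer is $S_\epsilon=\{\xi:\|z\|<\epsilon\}$. Convergence to $S_\epsilon$ means that the distance from it tends to zero, that is, $\limsup_{t\to\infty}\|z\|\leq\epsilon$. Under Assumptions~\ref{ass:1}--\ref{ass:3} below, the following is claimed in \cite[Prop.~5 and Cor.~6]{source}.\footnote{Numbers refer to the arXiv version. Its Corollary~6 cites the basic law, but the surrounding text shows that the modified law is meant. We refute both readings.}
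\begin{itemize}
\item[(P)] If $\epsilon_1=0$, then either $\xi$ converges to $S_\epsilon$, or $\xi$ tends to a point $\bar\xi=(\bar e,0)$ with $\|D^TQ\bar\xi\|>\epsilon$.
\item[(C)] If $\epsilon_1>0$, then $\xi$ converges to $S_\epsilon$.
\end{itemize}

\section{Convergence of the adaptive robust scheme}\label{sec:analysis}

The hypotheses of \cite{source} are the following.

\begin{assumption}\label{ass:1}
For some $\alpha<1$, $\|I-B(q)\|\leq\alpha$ for all $q$. The functions $\tilde n$, $\ddot q_d$ and $M^{-1}$ are bounded, and $\|M^{-1}\|$ is bounded away from zero. None of the bounds is known.
\end{assumption}

\begin{assumption}\label{ass:2}
There is $\xi_M$ such that $F(t,\xi)<0$ for all $t\geq0$ and all $\|\xi\|>\xi_M$.
\end{assumption}

\begin{assumption}\label{ass:3}
The signal $\eta$ is globally Lipschitz in time.
\end{assumption}

In \cite{source} the first condition is printed with $\alpha\leq1$, but the analysis divides by $1-\alpha$. The second is phrased as compactness of the set $\Xi_0=\{\xi:F\geq0\}$, and it is used through the bound $\xi_M$. Our counterexamples satisfy it in that form too. Assumption~\ref{ass:3} is not used in this section.

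Two lemmas prepare the main result.

\begin{lemma}\label{lem:finite}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for every $\epsilon_1\in[0,\infty]$, the signals $\xi$, $\dot\xi$ and $\rho$ are bounded, and $\mathcal A$ has finite measure.
\end{lemma}
\begin{proof}
Since $z^TBz\geq(1-\alpha)\|z\|^2$ and $\rho\geq0$, \eqref{eq:Vdot} gives $\dot V\leq F$. Hence $V\leq\max\{V(\xi(0)),\|Q\|\xi_M^2\}$ at all times. Thus $\|\eta\|\leq m$ and $\max\{\|z\|,\epsilon\}\leq m$ for some constant $m$. When $\rho>0$, completing the square yields
\begin{align*}
\dot V&\leq-\xi^TP\xi+2m\|z\|-\frac{2(1-\alpha)\rho}{m}\|z\|^2\\
&\leq-\xi^TP\xi+\frac{m^3}{2(1-\alpha)\rho}.
\end{align*}
If $\rho\to\infty$, this forces $V\to0$. Then $\|z\|<\epsilon$ eventually and $\rho$ stops growing, a contradiction. So the nondecreasing function $\rho$ is bounded, and $k_\rho|\mathcal A|\leq\sup\rho<\infty$. Finally, $\dot\xi$ is bounded by \eqref{eq:loop}.
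\end{proof}

The next lemma is an elementary relative of Barbalat's lemma. We use repeatedly that two Lipschitz functions have the same derivative a.e.\ on the set where they coincide.

\begin{lemma}\label{lem:scalar}
Let $f:[0,\infty)\to\mathbb{R}$ be bounded and Lipschitz, let $\mathcal A$ have finite measure, and let $\ell<\limsup f$. Suppose that $\dot f\leq0$ at a.e.\ sufficiently large $t\notin\mathcal A$ with $f(t)>\ell$. Then $f$ converges and $\dot f$ is integrable.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $f$. The function $\max\{f(t),\ell\}-L\,|\mathcal A\cap[0,t]|$ is bounded and eventually nonincreasing, so it converges. Hence $\max\{f,\ell\}$ converges, and its limit exceeds $\ell$. Thus $f$ converges, and eventually $\dot f\leq L\mathbf 1_{\mathcal A}$ a.e. The positive part of $\dot f$ is therefore integrable, and so is the negative part because $f$ is bounded.
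\end{proof}

We now split $V$. Put
$$
R=Q_{22}^{-1},\qquad \Lambda=RQ_{12}^T,\qquad G=Q_{11}-Q_{12}\Lambda .
$$
The matrices $R$ and $G$ are positive definite, and
\begin{gather}
V=U+Z,\qquad U=e^TGe,\qquad Z=z^TRz,\nonumber\\
\dot e=-\Lambda e+Rz.\label{eq:edot}
\end{gather}
For $T=\left[\begin{smallmatrix}I\\-\Lambda\end{smallmatrix}\right]$ we have $QT=\left[\begin{smallmatrix}G\\0\end{smallmatrix}\right]$, so $T^TQ\tilde HT=-G\Lambda$. Hence
$$
P_0:=G\Lambda+\Lambda^TG=T^TPT
$$
is positive definite. Let $\mu>0$ be the largest number with $P_0\succeq2\mu G$, and let $\gamma=\|G\|\|R\|/\mu^2$. Young's inequality gives $2e^TGRz\leq\mu U+\mu\gamma Z$, whence
\begin{equation}\label{eq:Udot}
\dot U=-e^TP_0e+2e^TGRz\leq\mu(\gamma Z-U).
\end{equation}
This inequality involves neither the plant nor the gain. The constant
$$
\kappa=(1+\gamma)\|R\|
$$
depends only on $Q$. The corrected form of (P) reads as follows.

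\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\epsilon_1\in[0,\infty]$. Every solution of \eqref{eq:plant}--\eqref{eq:update} satisfies one of the following:
\begin{itemize}
\item[(i)] $\limsup_{t\to\infty}V\leq\kappa\epsilon^2$;
\item[(ii)] $\epsilon_1=0$, $V$ tends to a limit $\bar V>\kappa\epsilon^2$, and $\liminf_{t\to\infty}\|z\|>\epsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose that (i) fails. Choose $b>\|R\|\epsilon^2$ and $\ell$ with $(1+\gamma)b<\ell<\limsup V$, and set
$$
W=U+\max\{Z,b\}\ \geq V .
$$
By Lemma~\ref{lem:finite}, $W$ is bounded and Lipschitz in time. At a.e.\ $t\notin\mathcal A$ with $W>\ell$ there are two cases.
\begin{itemize}
\item If $Z>b$, then $\|z\|>\epsilon$, so $\dot W=\dot V\leq-\epsilon_1$. (For $\epsilon_1=\infty$ this case does not occur.)
\item If $Z\leq b$, then $U>\ell-b$, and \eqref{eq:Udot} gives
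$$\dot W=\dot U\leq-\mu\big(\ell-(1+\gamma)b\big)<0.$$
\end{itemize}
By Lemma~\ref{lem:scalar}, $W$ tends to a limit above $\ell$ and $\dot W$ is integrable. The set of times with $Z\leq b$ therefore has finite measure. If $\epsilon_1>0$, so does its complement, which is absurd. Hence $\epsilon_1=0$.

Since $Z$ is Lipschitz and exceeds $b$ outside a set of finite measure, $\liminf Z\geq b$. Thus $W-V\to0$ and $\liminf\|z\|^2\geq b/\|R\|>\epsilon^2$, which is (ii).
\end{proof}

Case (i) bounds the whole error $\xi$ asymptotically by a known multiple of $\epsilon$. In particular, $\xi$ converges to $S_{c\epsilon}$ with $c=(\kappa\|Q_{22}\|)^{1/2}$.

For a single joint, case (ii) is exactly the constant offset described in (P). Indeed, if $N=1$ then $z$ eventually has one sign, which we may take positive by symmetry. By \eqref{eq:edot}, $\dot e=\phi(e)+o(1)$, where
$$
\phi(x)=\big(R\max\{\bar V-Gx^2,0\}\big)^{1/2}-\Lambda x,\qquad\Lambda>0 .
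$$
The continuous function $\phi$ has a single zero $\bar e$. It is positive to the left of $\bar e$ and negative to the right. Since $e$ is bounded, $e\to\bar e$ and $\dot e\to0$. For $N=2$ this conclusion fails, as Section~\ref{sec:spiral} shows.

To correct (C), regard $\dot U=2e^TG\dot e$ as a quadratic form in $\xi$ and define a second constant depending only on $Q$:
$$
\beta=\max\{-2e^TG\dot e:\ \|z\|=1,\ V\leq\kappa\}.
$$

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\epsilon_1>0$. Every solution satisfies $\limsup V\leq\kappa\epsilon^2$ and $\liminf\|z\|\leq\epsilon$. Moreover, $\xi$ converges to $S_\epsilon$ if either
\begin{itemize}
\item[(a)] $\epsilon_1=\infty$, or
\item[(b)] $Q_{22}$ is scalar and $\beta\epsilon^2<\epsilon_1<\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
The first bound is Proposition~\ref{prop:main}. If $\epsilon_1=\infty$, the Lipschitz function $\|z\|$ exceeds $\epsilon$ only on $\mathcal A$, so $\limsup\|z\|\leq\epsilon$. This settles (a).

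Let $\epsilon_1<\infty$. If $\|z\|>\epsilon$ held at all large times, then $\dot V\leq-\epsilon_1$ would hold at a.e.\ large $t\notin\mathcal A$. This is impossible for a nonnegative Lipschitz function, so $\liminf\|z\|\leq\epsilon$.

Assume (b). By homogeneity, $-\dot U\leq\beta\epsilon^2<\epsilon_1$ on the set $\{\|z\|=\epsilon,\ V\leq\kappa\epsilon^2\}$. By compactness, there is $\sigma>\epsilon$ such that $-\dot U<\epsilon_1$ on $\{\epsilon\leq\|z\|\leq\sigma,\ V\leq\kappa\sigma^2\}$. At a.e.\ large $t\notin\mathcal A$ with $\epsilon<\|z\|<\sigma$ we then have $\dot Z=\dot V-\dot U<0$, and $Z=\|R\|\|z\|^2$. If $\limsup\|z\|>\epsilon$, Lemma~\ref{lem:scalar} with $\ell=\epsilon$ shows that $\min\{\|z\|,\sigma\}$ tends to a limit above $\epsilon$. This contradicts $\liminf\|z\|\leq\epsilon$.
\end{proof}

Case (a) is essentially a $\lambda$-tracking law for $z$ in the sense of \cite{ilchmann}, and it needs only Lemma~\ref{lem:finite}.

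\section{Counterexamples}\label{sec:examples}

The argument in \cite{source} makes two inferences that are not valid. It deduces $\dot\xi\to0$ from $\dot V\to0$, although $\xi$ may keep moving along a level set of $V$. It also deduces convergence to $S_\epsilon$ from the decrease of $V$ outside $S_\epsilon$, although $V$ may regain inside the layer what it loses outside. We give one example for each.

In both, $M=\widehat M=I$ and $\tilde n$ is bounded and globally Lipschitz, so $\eta=-\tilde n$. The reference has bounded velocity and acceleration. Assumption~\ref{ass:1} then holds with $\alpha=0$. Assumption~\ref{ass:2} holds because $F\leq-\xi^TP\xi+2\|z\|\sup\|\tilde n\|$. Assumption~\ref{ass:3} follows from Lemma~\ref{lem:finite}, which bounds $\dot q$ and $\ddot q$. The solutions constructed never meet the closed set on which \eqref{eq:update} is active, so they are the unique solutions for their initial data.

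\subsection{First example: a spiral far from the layer}\label{sec:spiral}

Take $N=2$, $\epsilon_1=0$, $\rho(0)=0$, $q_d=0$, $n=0$, and
\begin{equation}\label{eq:design}
K_P=I,\quad K_D=2I,\quad Q=\begin{bmatrix}3I&I\\ I&I\end{bmatrix}.
\end{equation}
Then $P=2I$, $z=e+\dot e$ and $V=2\|e\|^2+\|z\|^2$. Identify $\mathbb{R}^2$ with $\mathbb{C}$, with imaginary unit $j$. Fix any $r_0\geq\epsilon$ and a smooth, compactly supported real function $\chi$ equal to one on the disc of radius $3r_0$ about the origin. Let the controller use the erroneous model
$$
\widehat n=(1+2j)\chi(\dot q)\dot q+(2+j)\chi(q)q .
$$
Here $F$ is a continuous function of $\xi$ alone, so $\Xi_0$ is compact.

As long as $\rho=0$ and $\|e\|,\|\dot e\|\leq3r_0$, the closed loop is
$$
\ddot e=(2j-1)\dot e+(1+j)e,
$$
with characteristic roots $j$ and $j-1$. Consider its solution
$$
e(t)=r(t)\exp(jt),\qquad r(t)=r_0\big(1+\exp(-t)\big).
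$$
It satisfies $\|e\|\leq2r_0$ and $\|\dot e\|\leq\sqrt5\,r_0$, and
$$
z=(r_0+jr)\exp(jt),\qquad V=r_0^2+3r^2 .
$$
Thus $\dot V<0$ at all times, and $\rho$ remains zero. But $\|z\|\geq\sqrt2\,r_0>\epsilon$ and $\|\dot e\|\geq r_0$ at all times. Both alternatives of (P) fail. Since $r_0$ is arbitrary, widening the layer does not save (P).

\subsection{Second example: periodic exits from the layer}

Any periodic error that does not trigger the adaptation is produced by some plant.

\begin{lemma}\label{lem:realize}
Let $\rho_0\geq0$, and let $e_*:\mathbb{R}\to\mathbb{R}^N$ be smooth and periodic. Suppose that along $\xi_*=(e_*,\dot e_*)$ one has $\dot V<-\epsilon_1$ whenever $\|z\|\geq\epsilon$. Then there are a plant, a model and a reference satisfying Assumptions~\ref{ass:1}--\ref{ass:3} for which $\xi=\xi_*$, $\rho\equiv\rho_0$ is a closed-loop solution.
\end{lemma}
\begin{proof}
Let $w_*$ be the term $w$ of \eqref{eq:control} evaluated at $(\xi_*,\rho_0)$. The function $h=\ddot e_*+K\xi_*+w_*$ is periodic and Lipschitz. Take $M=\widehat M=I$, $C=0$, $\widehat n=0$, and
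$$
g_i(q)=h_i(q_i),\qquad q_d(t)=t\mathbf 1+e_*(t),
$$
where $\mathbf 1=(1,\dots,1)^T$. The force $g$ is a gradient, so the plant is Lagrangian. For $q(t)=t\mathbf 1$ and $\rho\equiv\rho_0$, \eqref{eq:control} gives $\tau=h(t)=\ddot q+g(q)$, and \eqref{eq:update} gives $\dot\rho=0$.
\end{proof}

In this construction $F$ is continuous, and periodic in $t$. Hence $\Xi_0$ is compact for each $t$, and so is its union over $t$.

By the positivity of $G$ and $P_0$, the matrix $-\Lambda$ is Hurwitz. Define
$$
\beta_0=2\max\{y^TP_0y:\ y=\Lambda^{-1}Rv,\ \|v\|=1\}>0 .
$$

\begin{proposition}\label{prop:counter}
Fix any $K_P,K_D,Q,\epsilon,k_\rho,\rho(0)$ as in Section~\ref{sec:problem}, and let $0\leq\epsilon_1<\infty$. Suppose that either
\begin{itemize}
\item[(a)] $Q_{22}$ is not scalar, or
\item[(b)] $\epsilon_1<\beta_0\epsilon^2$.
\end{itemize}
Then some system satisfying Assumptions~\ref{ass:1}--\ref{ass:3} has a solution for which $\xi$ is periodic and nonconstant, and $\max\|z\|>\epsilon$.
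\end{proposition}
\begin{proof}
It suffices to find a smooth, nonconstant periodic curve $(e,\dot e)$ with $\max\|z\|=1$ such that
\begin{equation}\label{eq:peak}
\dot V<-\epsilon_1/\epsilon^2\quad\text{whenever }\|z\|=1 .
\end{equation}
Indeed, by compactness the inequality persists wherever $\|z\|\geq\epsilon/s$, for some $s>\epsilon$. The curve multiplied by $s$ then satisfies Lemma~\ref{lem:realize} and has $\max\|z\|=s$.

We prescribe $z(t)=\zeta(\omega t)$, with $\zeta$ smooth and periodic, and let $e$ be the periodic solution of \eqref{eq:edot}:
$$
e(t)=\int_0^\infty\exp(-\Lambda t')R\,z(t-t')\,dt' .
$$
Let $\bar\zeta$ be the mean of $\zeta$. Integrating the contribution of $\zeta-\bar\zeta$ by parts shows that $e\to\Lambda^{-1}R\bar\zeta$ uniformly as $\omega\to\infty$.

(a) Since $R$ is not scalar, there are orthonormal vectors $u,v$ with $u^TRv<0$. Take $z=u\cos\omega t+\frac12v\sin\omega t$. Then $\|z\|=1$ exactly when $\sin\omega t=0$, and at those times $\dot Z=\omega\,u^TRv$. By \eqref{eq:Udot}, $\dot U$ stays bounded as $\omega\to\infty$. So \eqref{eq:peak} holds for large $\omega$.

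(b) Choose a unit vector $v$ and $\theta\in(0,1)$ such that $y=\Lambda^{-1}Rv$ satisfies $\theta(1+\theta)\,y^TP_0y>\epsilon_1/\epsilon^2$. Let $\psi$ be a smooth periodic function with $\psi>-1$, maximum $1$ and mean $-\theta$; a train of narrow pulses will do. Take $z=\psi(\omega t)v$. When $\|z\|=1$, we have $z=v$ and $\dot z=0$, so $\dot V=2e^TG\dot e$. As $\omega\to\infty$, uniformly over those times, $e\to-\theta y$ and $\dot e\to(1+\theta)\Lambda y$. Hence $\dot V\to-\theta(1+\theta)\,y^TP_0y$, and \eqref{eq:peak} holds for large $\omega$.
\end{proof}

Taking $\epsilon_1=0$ in (b) shows that (P) fails for every design, even with one joint. Claim (C) fails for every design when $\epsilon_1/\epsilon^2$ is small, and for every finite $\epsilon_1$ when $Q_{22}$ is not scalar.

When all blocks of $Q$ are scalar, the constants of Section~\ref{sec:analysis} are optimal. Identify $G,R,\Lambda$ with positive numbers, so that $\mu=\Lambda$ and $\gamma=GR/\Lambda^2$. A constant error has $V=\kappa\|z\|^2$, and by Lemma~\ref{lem:realize} it occurs for any value $\|z\|<\epsilon$. So $\kappa$ cannot be lowered. Next, the constraints defining $\beta$ read $\|z\|=1$ and $\|e\|\leq R/\Lambda$. Maximizing $-\dot U=2G(\Lambda\|e\|^2-R\,e^Tz)$ under them gives
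$$
\beta=4GR^2/\Lambda=\beta_0 .
$$
For such $Q$, claim (C) is therefore true if $\epsilon_1>\beta\epsilon^2$ and false if $\epsilon_1<\beta\epsilon^2$. For the design \eqref{eq:design}, $\kappa=3$ and $\beta=8$.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of \cite{source} does not hold as stated, but the practical aim of the scheme is met by its modified law. Under Assumptions~\ref{ass:1} and~\ref{ass:2} and with $\epsilon_1>0$, the gain stays bounded and $\limsup V\leq\kappa\epsilon^2$, where $\kappa$ requires no knowledge of the uncertainty. Convergence to the layer $S_\epsilon$ itself holds if the test on $\dot V$ is dropped, or if $Q_{22}$ is scalar and $\epsilon_1>\beta\epsilon^2$. For scalar $Q_{22}$ we have not decided the range $\beta_0\epsilon^2\leq\epsilon_1\leq\beta\epsilon^2$, which reduces to a single value when all blocks of $Q$ are scalar.

\end{document}
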